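# Zero-Shot Transfer in Contextual Inverse Reinforcement Learning Is Faster than 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse reinforcement learning in contextual MDPs whose rewards and dynamics are linear in a context from the simplex of $\mathbb R^d$. The agent sees an optimal expert's feature expectations in $n$ random contexts and must then act in a new one. The best general bounds on the value it loses are of order $1/n$, which cannot be improved for arbitrary context distributions. We determine the rate when the contexts are uniform, or have a density bounded above and below. With $k$ reward features, and with $d$ and the discount factor fixed, the minimax loss in value is

$$\min(k,n)^{\frac{d-2}{d-1}}\;n^{-\frac{d}{d-1}}$$

up to logarithmic factors. No margin assumption is needed, the bound is independent of the numbers of states and actions, and a polynomial-time algorithm attains it. In contrast, every algorithm acts sub-optimally with probability at least of order $\min(k,n)/n$ in the worst case. A reward that explains every demonstration can still lose order $1/n$ in value.

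## 1 Introduction

Consider an agent that learns a treatment policy by watching a clinician. Each patient has static characteristics, the context, which affect both the response to treatment and the goal of treatment. The agent never observes this goal, and it is evaluated on patients it has not seen.

Belogolovsky et al. (2021) formalized this task as **Contextual Inverse Reinforcement Learning (COIRL)**. In their linear model, a context is a point of a simplex, and it mixes $d$ base environments. In their grid world and driving experiments, the contexts are sampled uniformly. They also report that their agents reach nearly optimal *value* while their *accuracy*, the rate of agreement with the expert, remains imperfect. Their guarantees do not use the context distribution, and do not separate these two measures.

This suggests a question. *When the contexts are spread over the simplex, what is the optimal learning curve for zero-shot value, and does it differ from the curve for accuracy?*

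Put $m=d-1$. We show that the curve for value is

$$R(k,n)=\min(k,n)^{1-1/m}\,n^{-1-1/m}. \tag{1}$$

For $k\le n$, this is $\frac kn\cdot(kn)^{-1/m}$. The first factor is the unavoidable frequency of errors, and the second is their unavoidable size. The rate is $n^{-2}$ for $d=2$, regardless of the number of features. It is $\sqrt k\,n^{-3/2}$ for $d=3$, the dimension used in the driving experiments.

Section 2 describes the model and earlier results. Section 3 develops the algorithm, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

We make three contributions. First, we give a polynomial-time algorithm with rate (1), up to logarithms, for context-dependent rewards and dynamics (Theorem 3.5). Second, we prove a lower bound that matches it in both $k$ and $n$ (Theorem 4.1). Third, we show that the improvement over $1/n$ is lost if the agent picks an arbitrary minimizer of the COIRL loss, if it sees only sampled trajectories, or if the context distribution is unrestricted (Propositions 3.6 and 4.2).

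## 2 Preliminaries

**Contextual MDPs.** The context space $\mathcal C$ is the probability simplex in $\mathbb R^d$, where $d\ge2$. We write $\lambda$ for volume on its affine hull, normalized so that $\lambda(\mathcal C)=1$. The agent knows the finite state and action spaces $\mathcal S$ and $\mathcal A$, the initial distribution $\xi$, the discount factor $\gamma\in(0,1)$, the features $\phi:\mathcal S\to\mathbb R^k$, and transition kernels $P_1,\dots,P_d$. We put $H=1/(1-\gamma)$.

In context $c$, the kernel is $P_c=\sum_ic_iP_i$ and the reward is $c^TW^*\phi(s)$. The unknown matrix $W^*$ lies in a known compact convex set $\mathcal W\subset\mathbb R^{d\times k}$, scaled so that

$$|c^TW\phi(s)|\le1\qquad\text{for all }c\in\mathcal C,\ W\in\mathcal W,\ s\in\mathcal S.$$

Two examples are the cube $[-1,1]^{d\times k}$ with one-hot features, and the simplex with features in $[0,1]^k$.

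The feature expectations of a policy $\pi$ are $\mu_c^\pi=\mathbb E_{\xi,P_c,\pi}\sum_{t\ge0}\gamma^t\phi(s_t)$. As $\pi$ ranges over randomized policies, they form a polytope $M_c$. The optimal value under $W$ is

$$u_W(c)=\max_{\mu\in M_c}c^TW\mu .$$

We write $\hat\mu_c(W)$ for a maximizer. All ties are broken by fixed measurable rules.

**The learning problem.** Contexts are drawn independently from an unknown distribution $\mathcal D$ whose density with respect to $\lambda$ lies in $[1/\kappa,\kappa]$. A demonstration is a pair $(c,\mu_c^*)$, where $\mu^*_c\in M_c$ is optimal for $W^*$. The expert's tie-breaking rule need not be the agent's.

After training, the agent receives a fresh context $c\sim\mathcal D$ and plays a policy with feature expectations $\mu(c)$. Its *zero-shot regret* is

$$\mathrm{Reg}=\mathbb E\big[u_{W^*}(c)-c^TW^*\mu(c)\big],$$

where the expectation covers the training data, the test context and the agent's randomness.

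### 2.1 Inverse reinforcement learning and inverse optimization

Belogolovsky et al. (2021) minimize the expectation of the convex loss

$$\ell_W(c)=u_W(c)-c^TW\mu_c^*$$

by mirror descent, at rate $n^{-1/2}$. They also extend the ellipsoid method of Amin et al. (2017) to contexts.

With exact feature expectations, COIRL is a case of inverse linear optimization in dimension $N=dk$. For the online version, under Euclidean normalization, Gollapudi et al. (2021) and Sakaue et al. (2025) obtain cumulative regret $O(N\log n)$. Cai et al. (2026) obtain $O(N)$ efficiently. Sakaue (2026) obtains the optimal $O(\sqrt N)$, and Gupta et al. (2026) attain it in polynomial time. Online-to-batch conversion turns these results into zero-shot bounds of order $1/n$ at best. For independent contexts, Fatemi et al. (2026) prove $O(N/n)$ bounds on mismatch probability and on regret, and show that the mismatch rate is minimax optimal.

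Faster rates under margin conditions are familiar in classification (Audibert and Tsybakov, 2007) and in contextual optimization with observed costs (Hu et al., 2022). We impose no such condition. Any number of policies may be arbitrarily close to optimal in every context.

## 3 Methods

We first construct *certificates*: affine functions of $W$ that bound the regret of a policy under every reward consistent with the data. We then use them in a cutting-plane method that accounts for the size of each mistake. Contexts without a small certificate are rare, and we treat them with a separate linear program.

Fix $n\ge3$. The algorithm uses demonstrations at $x_1,\dots,x_n$ and at $c_1,\dots,c_n$, together with $n-1$ further contexts. Thus $3n$ samples suffice. Its parameters are

$$B=dH^3,\qquad L=3B,\qquad L_1=6m^5L,$$

$$\delta=\frac{L}{40dn^5},\qquad \zeta=\frac L{n^2},\qquad \tau=\delta+L_1(kn)^{-1/m}.$$

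### 3.1 Certificates

When the dynamics depend on the context, $u_W$ need not be convex. A second-order form of the simulation lemma (Kearns and Singh, 2002) shows that a known quadratic correction makes it so.

**Lemma 3.1.** *For every $W\in\mathcal W$, the function $F_W(c)=u_W(c)+B\|c\|_2^2$ is convex on $\mathcal C$ and $L$-Lipschitz with respect to $\|\cdot\|_1$.*

**Proof.** Fix a deterministic stationary policy. Let $P_c$ be its transition matrix and $r_c$ the reward vector, both of which are linear in $c$. Its value vector satisfies $v=r_c+\gamma P_cv$ and $\|v\|_\infty\le H$. Differentiating along a segment of $\mathcal C$ with direction $z$ gives

$$v'=(I-\gamma P_c)^{-1}(r_z+\gamma P_zv),\qquad v''=2\gamma(I-\gamma P_c)^{-1}P_zv'.$$

In the supremum norm, $r_z$ and $P_z$ have norm at most $\|z\|_1$, and the inverse has norm at most $H$. Since $1+\gamma H=H$, we get

$$\|v'\|_\infty\le H^2\|z\|_1,\qquad \|v''\|_\infty\le2H^3\|z\|_1^2\le2B\|z\|_2^2 .$$

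Hence $\xi^Tv+B\|c\|_2^2$ is convex, with Lipschitz constant at most $H^2+2B\le L$. Taking the maximum over policies preserves both properties. ∎

The first block of demonstrations defines the compact convex set

$$\mathcal V=\{W\in\mathcal W:\ \ell_W(x_i)\le\delta\text{ for all }i\le n\},$$

which contains $W^*$. For a context $c$, a vector $\mu\in M_c$ and a probability vector $\alpha\in\mathbb R^n$, define the certificate

$$\Lambda_{c,\mu,\alpha}(W)=\delta+\sum_i\alpha_i\big(x_i^TW\mu^*_{x_i}+B\|x_i\|_2^2\big)+L\Big\|c-\sum_i\alpha_ix_i\Big\|_1-B\|c\|_2^2-c^TW\mu .$$

It is affine in $W$ and convex in $(\mu,\alpha)$. Let

$$G_c(W)=\min_{\mu,\alpha}\Lambda_{c,\mu,\alpha}(W).$$

The minimum over $\mu$ is attained at $\hat\mu_c(W)$. For a function $F$ on $\mathcal C$, we also define its upper interpolant

$$IF(c)=\min_\alpha\Big\{\sum_i\alpha_iF(x_i)+L\Big\|c-\sum_i\alpha_ix_i\Big\|_1\Big\}.$$

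**Lemma 3.2.** *For all $W\in\mathcal V$ and all $c,\mu,\alpha$:*

1. $\Lambda_{c,\mu,\alpha}(W)\ge u_W(c)-c^TW\mu\ge0$.
2. $G_c(W)\le\delta+IF_W(c)-F_W(c)$.

**Proof.** Since $0\le\ell_W(x_i)\le\delta$, we have

$$F_W(x_i)-\delta\le x_i^TW\mu^*_{x_i}+B\|x_i\|_2^2\le F_W(x_i).$$

Lemma 3.1 gives $F_W(c)\le\sum_i\alpha_iF_W(x_i)+L\|c-\sum_i\alpha_ix_i\|_1$. Together with the left inequality, this proves (1). The right inequality, with $\mu=\hat\mu_c(W)$, proves (2). ∎

The next lemma says that no consistent reward has a large value of $G_c$ at many contexts.

**Lemma 3.3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $A=C_1\kappa^3d^4\log^2n$, and let $z_1,\dots,z_n$ be independent draws from $\mathcal D$. With probability at least $1-2n^{-2}$ over the $x_i$ and $z_j$, simultaneously for all $W\in\mathcal V$ and $t>0$,*

$$\#\{j:\ G_{z_j}(W)>\delta+t\}\le\frac An\Big(\frac{L_1}t\Big)^m .$$

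The proof is in Appendix A.1. A large interpolation error requires a deep cap of the graph of $F_W$ that contains no training context. Such a cap has a small base, so it accounts for a large set of slopes. A Lipschitz function has only a bounded set of slopes available.

This volume argument goes back to Alexandrov's maximum principle. Arya et al. (2020) use polarity in this way to count caps of a convex body, and Bonito et al. (2026) use Mahler's inequality to bound the error in recovering a convex function from samples. We prove the version needed here.

### 3.2 Algorithm

Volumes of subsets of $\mathcal W$ are taken in its affine hull. Let $\rho$ be a distribution on a convex set $K$. We call $W\in K$ an *approximate centroid* of $\rho$ if $|f(W)-\mathbb E_\rho f|\le\mathrm{sd}_\rho(f)/20$ for every affine function $f$, where $\mathrm{sd}$ is the standard deviation.

---

**Algorithm 1: Certified cutting planes for COIRL**

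*Training.* Compute $\mathcal V$. If $k\ge n$, stop and declare every context uncertified. Otherwise set $K_1=\mathcal V$ and $h_1=0$. For $t=1,\dots,n$:

1. Let $\rho_t$ have density proportional to $e^{h_t}$ on $K_t$. Compute $W_t\in K_t$, which is an approximate centroid of $\rho_t$ with probability at least $1-n^{-3}$.
2. Read $(c_t,\mu^*_{c_t})$. Put $\hat\mu_t=\hat\mu_{c_t}(W_t)$ and $Y_t(W)=c_t^TW(\mu^*_{c_t}-\hat\mu_t)$.
3. Choose a certificate $\Lambda_t=\Lambda_{c_t,\hat\mu_t,\alpha_t}$ with $\Lambda_t(W_t)=G_{c_t}(W_t)$.
4. If $G_{c_t}(W_t)\le\tau$ and $\max_{K_t}Y_t>\zeta$, perform the **update**
$$K_{t+1}=K_t\cap\{Y_t\ge-\delta\},\qquad h_{t+1}=h_t+\frac{\Lambda_t}{10\tau}.$$
Otherwise leave $K_t$ and $h_t$ unchanged.

Choose $\hat W$ uniformly from $W_1,\dots,W_n$. Call a context $c$ *certified* if $G_c(\hat W)\le\tau$.

*Acting in a new context $c$.* If $c$ is certified, play $\hat\mu_c(\hat W)$. Otherwise let $z_1,\dots,z_{n-1}$ be the unused contexts, put $z_n=c$, and let $J$ index the uncertified $z_j$. Solve

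$$\min_{(\mu_j,\alpha_j)_{j\in J}}\ \max_{W\in\mathcal V}\ \sum_{j\in J}\Lambda_{z_j,\mu_j,\alpha_j}(W), \tag{2}$$

presenting the contexts to the solver in lexicographic order. Play $\mu_n$.

---

The cut in step 4 is a centroid cut, as in Bertsimas and Vempala (2004) and Gollapudi et al. (2021). It removes a constant fraction of the mass. We give that mass to the rewards under which the certificate is large. Related density updates appear in Paes Leme et al. (2022) and Joshi et al. (2025). Here the exponential weight lets us bound the sum of the sizes of the mistakes at scale $\tau$.

**Lemma 3.4.** *Suppose that $k<n$ and that every $W_t$ is an approximate centroid. Then, for every sequence $c_1,\dots,c_n$,*

$$\sum_{t:\ G_{c_t}(W_t)\le\tau}Y_t(W^*)\ \le\ 10\,\tau\,dk\log(160dn^5)+n(\delta+\zeta).$$

The proof is in Appendix A.2. Note that the condition $G_{c_t}(W_t)\le\tau$ concerns the estimate $W_t$, whereas $Y_t(W^*)$ is the true regret.

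Program (2) is a tractable upper bound on a minimax-regret problem of the kind studied by Regan and Boutilier (2009). It treats the uncertified contexts together, so that one reward must be used for all of them. This is what allows us to apply Lemma 3.3. The passage to a single test context uses exchangeability, as in Haussler et al. (1994).

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every instance of the model in Section 2 and every $n\ge3$, Algorithm 1 satisfies*

$$\mathrm{Reg}\ \le\ C\,\kappa^3d^{10}H^3\,(\log n)^3\,R(k,n).$$

**Proof.** The regret in any context lies in $[0,2H]$. We bound the contributions of the two kinds of test context separately.

*Certified contexts.* These occur only when $k<n$. The context $c_t$ is independent of $(\mathcal V,G,W_t)$, and $\hat W$ is a uniformly chosen iterate. The contribution of certified contexts therefore equals

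$$\frac1n\,\mathbb E\sum_{t=1}^nY_t(W^*)\,\mathbf 1\{G_{c_t}(W_t)\le\tau\}.$$

All centroid computations succeed with probability at least $1-n^{-2}$. Also, $\delta\le L/n^2\le L_1(kn)^{-1/m}$, so $\tau\le2L_1(kn)^{-1/m}$. By Lemma 3.4, the contribution is at most

$$20\,dL_1\log(160dn^5)\,R(k,n)+\delta+\zeta+2Hn^{-2}. \tag{3}$$

*Uncertified contexts.* Given the training phase, $z_1,\dots,z_n$ are independent, identically distributed and almost surely distinct. The solution of (2) does not depend on which of them is the test context. Hence the contribution equals

$$\frac1n\,\mathbb E\sum_{j\in J}\big(u_{W^*}(z_j)-z_j^TW^*\mu_j\big).$$

By Lemma 3.2(1), the sum is at most the value of (2). The objective of (2) is continuous, convex in the minimizing variables and affine in $W$, and both domains are compact and convex. By the minimax theorem, its value is

$$\max_{W\in\mathcal V}\sum_{j\in J}G_{z_j}(W).$$

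Now assume the event of Lemma 3.3. If $k<n$, applying it to $\hat W$ with $t=\tau-\delta$ gives $|J|\le Ak$. Since $|J|\le n$, in all cases $|J|\le A\min(k,n)$.

The lemma also shows that, for each $W\in\mathcal V$, the $i$-th largest of the numbers $G_{z_j}(W)$ is at most $\delta+L_1(A/(ni))^{1/m}$. For $i\le|J|$ we have $i^{-1/m}\le(A\min(k,n))^{1-1/m}/i$. Therefore

$$\frac1n\sum_{j\in J}G_{z_j}(W)\le\delta+L_1A(1+\log n)\,R(k,n). \tag{4}$$

Failure of the event adds at most $4Hn^{-2}$ to the expectation. Adding (3) and (4), and using $R(k,n)\ge n^{-2}$ and $L_1\le18d^6H^3$, proves the theorem. ∎

**Implementation.** Suppose that $\mathcal W$ is the cube or the simplex. The set $M_c$ is a linear image of the polytope of occupancy measures, and a policy can be read from an occupancy measure. The constraint $\ell_W(x_i)\le\delta$ says that some vector $v_i$ satisfies the Bellman inequalities for $(W,x_i)$ and $\xi^Tv_i\le x_i^TW\mu^*_{x_i}+\delta$. Thus $G_c(W)$ and $\max_{K_t}Y_t$ are values of linear programs of polynomial size. The same holds for (2), after dualizing its inner maximum.

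Appendix A.2 shows that $K_t$ contains a copy of $\mathcal W$ scaled by $1/(160dn^5)$, and that the affine function $h_t$ varies by at most $n^3$. We can therefore sample from the log-concave distribution $\rho_t$ in polynomial time, to any inverse-polynomial accuracy (Lovász and Vempala, 2006). By Markov's inequality, applied to the squared error in isotropic coordinates, the mean of $O(dkn^3)$ samples is an approximate centroid with the required probability.

Algorithm 1 thus runs in randomized time polynomial in $n,d,k,|\mathcal S|,|\mathcal A|$ and the encoding length of its input. It does not need to know $\mathcal D$ or $\kappa$.

### 3.3 Existing approaches

A simpler approach is to minimize the empirical COIRL loss and act optimally for the result. Minimizing the loss does not by itself give the rate (1), even if the fitted reward makes every demonstrated action uniquely optimal.

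Our examples use *one-step CMDPs*. The initial state has zero features, and action $a$ leads to an absorbing state with feature vector $e_a$. We may also include a *null action*, which leads to an absorbing state with zero features. With $\mathcal W=[-1,1]^{d\times k}$, the reward $c^TWe_a$ of action $a$ can be any affine function from $\mathcal C$ to $[-1,1]$. The value of the action is $\gamma H$ times its reward.

**Proposition 3.6.** *For $d=2$, $k=3$ and uniform contexts, there are an instance and an estimator with the following properties. The estimator makes each of the $n$ demonstrated actions uniquely optimal, and its optimal policy has $\mathrm{Reg}\ge\gamma H/(2n+2)$.*

**Proof.** Let $x\in[0,1]$ be the first coordinate of the context. Give the three actions rewards $x-\frac12$, $\frac12-x$ and $-1$. Let $s$ be the distance from $\frac12$ to the nearest training value of $x$, so that $\mathbb Es=1/(2n+2)$.

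The estimator keeps the first two rewards and replaces the third by $s/2$. Almost surely, every demonstrated action remains uniquely optimal. However, the third action is now chosen on an interval of length $s$, where it loses at least $\gamma H$. ∎

For this instance, Theorem 3.5 gives $O(n^{-2}\log^3n)$. Table 1 compares the guarantees.

| Method | Contexts | Quantity bounded | Dependence on $n$ |
|---|---|---|---|
| Mirror descent (Belogolovsky et al.) | any distribution | COIRL loss | $n^{-1/2}$ |
| Incenter estimator (Fatemi et al.) | any distribution | mismatch and regret | $n^{-1}$ |
| Gupta et al., with online-to-batch conversion | any distribution | regret | $n^{-1}$ |
| Algorithm 1 | density in $[1/\kappa,\kappa]$ | regret | $n^{-d/(d-1)}\log^3n$ |
| Lower bound (Theorem 4.1) | uniform | regret | $n^{-d/(d-1)}$ |

*Table 1: Guarantees from $n$ demonstrations, with the other parameters fixed.*

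## 4 Lower bounds

The dependence of Theorem 3.5 on $k$ and $n$ is optimal up to its logarithmic factor. This already holds for deterministic dynamics that do not depend on the context.

**Theorem 4.1.** *For every $d\ge2$ there is $\beta_d>0$ such that the following holds for all $k,n\ge1$. There are a one-step CMDP with $k$ features and uniform contexts, and a distribution of $W^*$ on $[-1,1]^{d\times k}$, for which every agent given $n$ demonstrations satisfies, on average over $W^*$,*

$$\mathrm{Reg}\ge\beta_d\,\gamma H\,R(k,n),\qquad \Pr(\text{the test action is sub-optimal})\ge\beta_d\,\frac{\min(k,n)}n .$$

The proof is in Appendix B. For $k\le n$, we start from a piecewise affine value function with order $k$ vertices. At each vertex we place an action that may be optimal on a region of probability of order $1/n$. The region has radius of order $n^{-1/m}$, and the slope changes there by order $k^{-1/m}$. Their product is the cost of guessing wrongly.

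The next proposition explains the assumptions on the data. Both parts are missing-mass arguments of the type used by Rajaraman et al. (2020).

**Proposition 4.2.** *For every agent given $n$ demonstrations:*

1. *If $\mathcal D$ is unrestricted, the worst-case regret is at least $\gamma H/(8n)$.*
2. *If each demonstration is a single sampled trajectory, the worst-case regret is at least $\gamma H\min(k,n)/(8n)$, even for uniform contexts.*

**Proof.** (1) Let $\mathcal D$ put mass $1/(2n)$ on the vertex $e_1$ and the rest on $e_2$. Offer the null action and an action with reward $\sigma$ at $e_1$ and $-1$ at the other vertices, where $\sigma$ is a uniform sign. With probability at least $1/2$, the training data miss $e_1$. The agent then loses $\gamma H/2$ there on average.

(2) Let $\xi$ put mass $1/(2n)$ on each of $\min(k,n)$ decision states with zero features, and the rest on a zero-reward absorbing state. In decision state $j$, offer the null action and an action leading to an absorbing state with reward $\sigma_j$ in every context. The $\sigma_j$ are independent uniform signs. Each decision state is missed by all the trajectories with probability at least $1/2$, and the calculation in (1) applies to each. ∎

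## 5 Discussion

We determined the minimax zero-shot regret of linear COIRL for contexts with a density bounded above and below, up to a factor of $\log^3n$ for fixed $d$, $\gamma$ and $\kappa$. Value converges polynomially faster than accuracy can. This agrees with the qualitative observation of Belogolovsky et al. (2021), although our results do not determine the learning curve of their descent methods.

The gain comes from the contextual structure. General inverse optimization allows unrelated decision problems in different rounds. In a linear CMDP, demonstrations in nearby contexts bound how much any policy can gain in a new one, including policies that the expert has never used.

The result is most useful for low-dimensional contexts, since the exponent improves on $1$ by $1/(d-1)$. We have not optimized the dependence on $d$, and our bounds leave the dependence on the horizon between $H$ and $H^3$. Algorithm 1 also uses program (2) on a set of exceptional contexts. We do not know whether acting optimally for a single, efficiently computable reward mapping can attain the same rate in both $k$ and $n$.

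## A Proofs for Section 3

We use the following standard facts.

**(F1) John's theorem.** For every convex body $K\subset\mathbb R^m$, there are a point $x$ and an origin-centered ellipsoid $E$ with $x+E\subseteq K\subseteq x+mE$. We write $K^\circ=\{q:\ q\cdot y\le1\text{ for all }y\in K\}$ for the polar and $|\cdot|$ for volume. For an origin-centered ellipsoid, $|E||E^\circ|=\omega_m^2$, where $\omega_m$ is the volume of the unit ball.

**(F2) Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Consider a class of sets of VC dimension at most $v$, where $v\ge1$. Let $\mathcal D_n$ be the empirical measure of $n\ge3$ independent draws from $\mathcal D$. With probability at least $1-n^{-2}$, every set $E$ in the class satisfies

$$\mathcal D(E)\le2\mathcal D_n(E)+\varepsilon,\qquad \mathcal D_n(E)\le2\mathcal D(E)+\varepsilon,$$

where $\varepsilon=C_0v\log n/n$ and $C_0$ is an absolute constant.

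**(F3) Log-concave variables.** An affine image of a log-concave distribution is log-concave. A non-constant real log-concave variable $Y$ satisfies $\Pr(Y>\mathbb EY)\le1-1/e$, and its density is at most $1/\mathrm{sd}(Y)$ (Lovász and Vempala, 2007). A nonnegative log-concave variable satisfies $\mathbb EY^j\le j!\,(\mathbb EY)^j$ for all integers $j\ge1$ (Barlow et al., 1963).

### A.1 Proof of Lemma 3.3

We begin with a deterministic statement.

**Lemma A.1.** *Suppose that $b,b'>0$ satisfy the following conditions:*

*(i) Every convex $S\subseteq\mathcal C$ containing none of the $x_i$ has $\lambda(S)\le b$.*

*(ii) Every convex $S\subseteq\mathcal C$ with $\lambda(S)\le b$ contains at most $b'$ of the $z_j$.*

*Then, for every convex $F$ on $\mathcal C$ that is $L$-Lipschitz in $\|\cdot\|_1$, and every $t>0$,*

$$\#\{j:\ IF(z_j)-F(z_j)>t\}\le bb'\,(6m^2L/t)^m .$$

**Proof.** Polars and volumes are taken in the $m$-dimensional space $T=\{y:\sum_iy_i=0\}$. Put $D=\mathcal C-\mathcal C$. Call a point $z$ *bad* if $IF(z)-F(z)>t$. In Steps 1–3 we fix a bad point $z$.

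*Step 1: an empty cap.* By the minimax theorem,

$$IF(z)=\max_{\|p\|_\infty\le L}\ \min_i\big[F(x_i)+p\cdot(z-x_i)\big].$$

Take a maximizing $p$, and define the affine function $a(x)=p\cdot x+\min_i[F(x_i)-p\cdot x_i]$. Then $f=F-a$ is convex and $2L$-Lipschitz, with $f(x_i)\ge0$ for all $i$ and $f(z)<-t$.

Let $S=\{x\in\mathcal C:f(x)<0\}$. By (i), $\lambda(S)\le b$. Since $\mathcal C$ has $\ell_1$-diameter $2$, the Lipschitz bound gives $t<4L$ and

$$z+\frac t{4L}(\mathcal C-z)\subseteq S. \tag{5}$$

*Step 2: a large set of slopes.* Let $\bar p$ be the orthogonal projection of $p$ onto $T$, and define

$$Q(z)=\bar p+t(S-S)^\circ .$$

We have $\bar p\in2LD^\circ$, and (5) gives $t(S-S)^\circ\subseteq4LD^\circ$. Hence $Q(z)\subseteq6LD^\circ$.

Applying (F1) to the closure of $S$ gives $S-S\subseteq2mE$ with $|E|\le|S|$. Applying it to $\mathcal C$ gives $D\supseteq2E'$ with $|E'|\ge m^{-m}|\mathcal C|$. Thus

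$$|(S-S)^\circ|\ge\frac{\omega_m^2}{(2m)^m|S|},\qquad |D^\circ|\le\frac{m^m\omega_m^2}{2^m|\mathcal C|}.$$

Since $|S|/|\mathcal C|\le b$, we conclude that

$$|Q(z)|\ge\frac{t^m}{m^{2m}b}\,|D^\circ|. \tag{6}$$

*Step 3: each slope gives a small sublevel set.* Fix $q\in Q(z)$ and let

$$S'=\{x\in\mathcal C:\ f(x)-(q-\bar p)\cdot(x-z)<-t\}.$$

This is a strict sublevel set of $x\mapsto F(x)-q\cdot x$ on $\mathcal C$. It is convex and contains $z$.

We claim that $S'\subseteq S$. Otherwise, the segment from $z$ to a point of $S'\setminus S$ has a first point $y$ with $f(y)=0$. By convexity, $y\in S'$. But $y$ lies in the closure of $S$, so $(q-\bar p)\cdot(y-z)\le t$, which implies $y\notin S'$. This proves the claim, and so $\lambda(S')\le b$.

*Step 4: counting.* Fix $q\in T$, and consider the bad points $z_j$ with $q\in Q(z_j)$. Their sets $S'$ are sublevel sets of the same function, so they are nested. The largest contains all these points and has $\lambda$-measure at most $b$. By (ii), there are at most $b'$ such points. Integrating over $q$ gives

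$$\sum_{j:\ z_j\text{ bad}}|Q(z_j)|\le b'(6L)^m|D^\circ| .$$

Together with (6), this proves the lemma. ∎

**Proof of Lemma 3.3.** Open ellipsoids in the affine hull of $\mathcal C$ are positivity sets of quadratic polynomials in $m$ variables. Their VC dimension is therefore at most $d(d+1)/2\le d^2$. Apply (F2) to both samples with $\varepsilon=C_0d^2\log n/n$. Both conclusions hold with probability at least $1-2n^{-2}$, and we assume that they do.

Let $S\subseteq\mathcal C$ be convex, of positive volume, and disjoint from the $x_i$. By (F1), it contains an open ellipsoid $E$ with $\lambda(E)\ge m^{-m}\lambda(S)$. Since $\lambda(E)/\kappa\le\mathcal D(E)\le\varepsilon$, condition (i) holds with $b=\kappa m^m\varepsilon$.

A convex $S\subseteq\mathcal C$ with $\lambda(S)\le b$ lies in an open ellipsoid of $\lambda$-measure at most $2m^mb$. This follows from (F1) if $S$ has positive volume, and by taking a thin ellipsoid otherwise. The fraction of the $z_j$ in $S$ is then at most $4\kappa m^mb+\varepsilon$. So condition (ii) holds with $b'=5\kappa^2m^{2m}n\varepsilon$.

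Neither condition involves $W$. We may therefore apply Lemma A.1 to every $F_W$, using Lemma 3.1. By Lemma 3.2(2), for every $W\in\mathcal V$,

$$\#\{j:G_{z_j}(W)>\delta+t\}\le5\kappa^3n\varepsilon^2\Big(\frac{6m^5L}t\Big)^m=\frac{5C_0^2\kappa^3d^4\log^2n}{n}\Big(\frac{L_1}t\Big)^m .\qquad∎$$

### A.2 Proof of Lemma 3.4

Let $N\le dk\le dn$ be the dimension of $\mathcal W$, and let $Z_t=\int_{K_t}e^{h_t}$. We show that $Z_t$ never increases, and then bound $Z_{n+1}$ from below.

*Step 1: a neighborhood of $W^*$ survives.* Put

$$\eta=\frac{\delta}{4L}=\frac1{160dn^5},\qquad \mathcal W_*=W^*+\eta(\mathcal W-W^*).$$

For $W\in\mathcal W_*$, every context $c$ and every $\mu\in M_c$, we have $|c^T(W-W^*)\mu|\le2H\eta\le\delta/2$. Consequently,

$$\ell_W(x_i)\le\delta,\qquad Y_t(W)\ge Y_t(W^*)-\delta\ge-\delta,\qquad \Lambda_t(W)\ge\Lambda_t(W^*)-\delta. \tag{7}$$

In particular, $\mathcal W_*\subseteq K_t$ for all $t$.

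*Step 2: a cut removes a quarter of the mass.* Consider a round with an update. Optimality of $\hat\mu_t$ gives $Y_t(W_t)\le0$, while some $W^+\in K_t$ has $Y_t(W^+)>\zeta$. So $Y_t$ is not constant on $K_t$. By (F3) and the definition of an approximate centroid,

$$\rho_t(Y_t>0)\le1-\frac1e+\frac1{20}.$$

Each certificate varies by at most $4H$ on $\mathcal W$, and $\tau\ge L/n^2$. Hence $h_t$ varies on $\mathcal W$ by at most $4Hn/(10\tau)\le n^3$.

Let $\theta=\delta/\zeta=1/(40dn^3)$. The map $W\mapsto(1-\theta)W+\theta W^+$ sends $K_t\cap\{Y_t\ge-\delta\}$ into $K_t\cap\{Y_t>0\}$. It multiplies volumes by $(1-\theta)^N\ge e^{-2\theta N}$, and it decreases the affine function $h_t$ by at most $\theta n^3$. Since $\theta(2N+n^3)\le3/40$, we obtain

$$\rho_t(Y_t\ge-\delta)\le e^{3/40}\Big(1-\frac1e+\frac1{20}\Big)<\frac34. \tag{8}$$

*Step 3: reweighting restores at most the lost mass.* By Lemma 3.2(1), $\Lambda_t\ge0$ on $K_t\subseteq\mathcal V$. By (F3), $\mathrm{sd}_{\rho_t}(\Lambda_t)\le\mathbb E_{\rho_t}\Lambda_t$. In a round with an update, $\Lambda_t(W_t)\le\tau$, so the approximate centroid property gives $\mathbb E_{\rho_t}\Lambda_t\le20\tau/19$. The moment bound in (F3) now yields

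$$\mathbb E_{\rho_t}e^{\Lambda_t/(5\tau)}\le\sum_{j\ge0}\Big(\frac4{19}\Big)^j=\frac{19}{15}<\frac43 .$$

By (8) and the Cauchy–Schwarz inequality,

$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{\rho_t}\Big[\mathbf 1\{Y_t\ge-\delta\}\,e^{\Lambda_t/(10\tau)}\Big]\le\sqrt{\frac34\cdot\frac43}=1 .$$

*Step 4: conclusion.* Let $U$ be the set of rounds with an update. By Step 3 and (7),

$$|\mathcal W|\ge Z_1\ge Z_{n+1}\ge\eta^N|\mathcal W|\exp\Big(\frac1{10\tau}\sum_{t\in U}\big(\Lambda_t(W^*)-\delta\big)\Big).$$

Lemma 3.2(1) gives $Y_t(W^*)\le\Lambda_t(W^*)$. Therefore

$$\sum_{t\in U}Y_t(W^*)\le10\tau N\log(1/\eta)+n\delta .$$

In any other round with $G_{c_t}(W_t)\le\tau$, we have $Y_t(W^*)\le\max_{K_t}Y_t\le\zeta$. These rounds add at most $n\zeta$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.1.** Use the coordinates $y=m(c_1,\dots,c_m)$, where the subscripts now denote components of $c$. The context space becomes $\{y\ge0:\sum_ly_l\le m\}$. It has volume $m^m/m!$ and contains $[0,1]^m$. Put $r=\frac12(2n)^{-1/m}$.

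*The construction.* First suppose that $k\ge2^{m+1}$. Let $q\ge1$ be the largest integer with $2(q+1)^m\le k$ and $q^m\le n$. By maximality, either $2(q+2)^m>k$ or $(q+1)^m>n$. In both cases,

$$q\ge\tfrac16\min(k,n)^{1/m}. \tag{9}$$

Let $g_j=(j-\frac12)/q$ for $1\le j\le q$, and define

$$f(y)=\frac1q\sum_{l=1}^m\sum_{j=1}^q|y_l-g_j| .$$

This convex function is the maximum of its $(q+1)^m$ affine pieces. We introduce one *ordinary action* for each piece, with that piece as its score.

For each grid point $v\in\{g_1,\dots,g_q\}^m$, define the affine function

$$a_v(y)=\frac1q\sum_{l=1}^m\sum_{j=1}^q\operatorname{sign}(v_l-g_j)\,(y_l-g_j),$$

where $\operatorname{sign}(0)=0$. Comparing the two sums term by term gives

$$f(y)-a_v(y)\ge\frac{\|y-v\|_1}q,\qquad\text{with equality if }\|y-v\|_\infty\le\frac1q. \tag{10}$$

We introduce a *special action* $v$ with score $a_v(y)+\sigma_vr/q$, where the $\sigma_v$ are independent uniform signs.

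There are at most $k$ actions, and every score has absolute value at most $3m$ on the context space. We take each action's reward to be its score divided by $3m$, and set any unused columns of $W^*$ to zero. The expert breaks ties by a fixed ordering of the actions.

*The data rarely reveal a sign.* Since $r<1/(2q)$, the balls $B_v=\{y:\|y-v\|_1\le r\}$ are disjoint and lie in $[0,1]^m$. Each has probability

$$\lambda(B_v)=\Big(\frac{2r}m\Big)^m=\frac1{2n\,m^m}\le\frac1{2n}.$$

By (10), outside $B_v$ the special action $v$ is strictly worse than the best ordinary action, for either value of $\sigma_v$. So demonstrations outside $B_v$ do not depend on $\sigma_v$. With probability at least $1/2$, no training context lies in $B_v$. On that event, $\sigma_v$ is uniform conditionally on all the data.

*An unknown sign is costly.* Consider a test context with $\|y-v\|_1\le r/2$. Such contexts have total probability $1/(2n(2m)^m)$. By (10), if $\sigma_v=1$, every action other than $v$ loses at least $r/(2q)$ in score. If $\sigma_v=-1$, action $v$ loses at least $r/q$.

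When the data miss $B_v$, the agent therefore loses at least $r/(2q)$ in score with conditional probability at least $1/2$. Summing over the $q^m$ disjoint regions gives

$$\Pr(\text{the test action is sub-optimal})\ge\frac{q^m}{8n(2m)^m},\qquad \mathrm{Reg}\ge\frac{q^m}{8n(2m)^m}\cdot\frac r{2q}\cdot\frac{\gamma H}{3m}.$$

Both claims follow from (9) and the definition of $r$.

*Few features.* If $k<2^{m+1}$, use the null action and one special action with reward $(\sigma r-\sum_ly_l)/(3m)$, where $\sigma$ is a uniform sign. This needs only one feature.

The data depend on $\sigma$ only in the corner $\{\sum_ly_l\le r\}$, which has probability $(r/m)^m\le1/(2n)$. The smaller corner $\{\sum_ly_l\le r/2\}$ has probability $1/(2n(4m)^m)$, and a wrong choice there loses at least $\gamma Hr/(6m)$ in value. The same argument gives

$$\Pr(\text{the test action is sub-optimal})\ge\frac1{8n(4m)^m},\qquad \mathrm{Reg}\ge\frac1{8n(4m)^m}\cdot\frac{\gamma Hr}{6m}.$$

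In this case $k$ is bounded in terms of $d$, so both claims follow after decreasing $\beta_d$. ∎
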